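\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\overline{\mathcal{S}_\pi}}
\newcommand{\up}{\Sigma^\uparrow_\pi}
\newcommand{\down}{\Sigma^\downarrow_\pi}
\newcommand{\ccup}{\Theta^\uparrow_\pi}
\newcommand{\ccdown}{\Theta^\downarrow_\pi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

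\title[Simultaneous kernels via a Gaussian limit]%
{Simultaneous kernels of 3-PMP matrices via a Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a Hermitian matrix whose principal minors of order at most
three are non-negative, and a family of functions which spans all
functions on the entries of each row. Belton, Guillot, Khare and
Putinar showed that the common kernel of the resulting entrywise
transforms depends only on the constant-block pattern of the matrix.
This theorem is derived here from a single limit: the entrywise
exponential, rescaled to have unit diagonal, converges to the
zero-one matrix of the pattern. No induction, reordering, compression
or structure theory is required, and one explicit function is seen to
produce the whole common kernel. The spanning hypothesis includes a
size condition which is tacit in the original statement and cannot be
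omitted.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Prelude}

In their work on polynomials which preserve positivity in fixed
dimension, Belton, Guillot, Khare and Putinar \cite{BGKP-fixeddim}
found the vectors annihilated by all the Hadamard powers
$A^{\circ 0}, A^{\circ 1}, \ldots$ of a positive semidefinite
matrix~$A$. Let $\pi$ be the coarsest partition of the index set which
cuts $A$ into constant, or \emph{isogenic}, blocks. The vectors in
question are those whose coordinates sum to zero over each part
of~$\pi$. They form the kernel of the matrix $J_\pi$, whose $(i,j)$
entry is $1$ if $i$ and $j$ lie in the same part and is $0$ otherwise.

The same authors then showed in \cite{BGKP-pmp} that it is enough for
$A$ to be \emph{$3$-PMP}, that is, Hermitian with non-negative
principal minors of order at most three. The most general form of the
result, \cite[Theorem~3.7]{BGKP-isogenic}, also replaces the powers by
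any family of functions which interpolates on the entries of each row.
The purpose of this note is to give a simpler proof of that theorem,
restated below as Theorem~\ref{Tkernel}. (The printed statement lacks
a condition on the size of the family, which its proof uses and
without which it is false; see Remark~\ref{Rsize}.)

A small example shows the mechanism. Write $f[A]$ for the result of
applying $f$ to every entry of $A$, and take
\[
A = \begin{pmatrix} 1 & 1 & 2 \\ 1 & 1 & 2 \\ 2 & 2 & 5 \end{pmatrix},
\qquad \pi = \bigl\{ \{1,2\}, \{3\} \bigr\}.
\]
The scaling $\Delta_t = \diag( e^{-t}, e^{-t}, e^{-5t} )$ gives the
entrywise exponential $\exp[2tA]$ a unit diagonal, and
\[
\Delta_t \exp[2tA] \, \Delta_t =
\begin{pmatrix}
1 & 1 & e^{-2t} \\ 1 & 1 & e^{-2t} \\ e^{-2t} & e^{-2t} & 1
\end{pmatrix}
\longrightarrow J_\pi \qquad ( t \to \infty ).
\]
Hence, for large $t$, the rank of $\exp[2tA]$ is at least that of
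$J_\pi$. As every $f[A]$ annihilates $\ker J_\pi$, the kernel of
$\exp[2tA]$ must be exactly $\ker J_\pi$. We shall see that the same
limit holds for every $3$-PMP matrix.

By comparison, the proofs in \cite{BGKP-pmp,BGKP-isogenic} proceed by
elimination. The matrix is compressed and its diagonal is sorted. The
block structure theorem \cite[Theorem~4.4]{BGKP-pmp}, left implicit in
the later proof, shows that no diagonal entry is repeated further to
the right in its row. An induction then removes one coordinate at a
time, by solving a system of Vandermonde type at each step, and a
second pass deals with block-diagonal truncations. Another route, for
integer powers, is contained in the proof of
\cite[Theorem~2.2]{BGKP-II}. It bounds $A$ below by a rank-one matrix,
and so needs $A$ to be positive semidefinite. The proof given here
uses only Gram matrices of at most three vectors and the continuity of
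determinants. It also gives a stronger conclusion, since one function
does the work of the entire family.

\subsection{Summary of contents}

Section~\ref{Sblocks} establishes the limit, and Section~\ref{Skernel}
deduces the theorem from it. The two short proofs found there make up
the whole argument, and use nothing from the works just cited.

Section~\ref{Scompress} records, for completeness, how the compression
isomorphisms and the spectral permanence of \cite{BGKP-isogenic}
follow from one change of basis. Section~\ref{Srams} gives an explicit
range for the parameter $t$ and weakens the positivity hypothesis.

\subsection{Acknowledgements}

The ingredients are borrowed. The passage from squared distances to
Gaussian kernels goes back to Schoenberg \cite{Schoenberg}, and our
rescaling is the classical factorization
$e^{-\|x-y\|^2} = e^{-\|x\|^2} e^{2\langle x,y\rangle} e^{-\|y\|^2}$.
A closely related result appears in Reams \cite{Reams}: if $A$ is
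real, symmetric and conditionally positive semidefinite, then
$\exp[A]$ is positive definite exactly when
$a_{ii} + a_{jj} > 2 a_{ij}$ for all $i \neq j$. This fails for
$3$-PMP matrices, by Example~\ref{Egolden}. Narrowing a Gaussian until
its kernel matrix is nearly the identity is a familiar device in
learning theory \cite{Burges}, and large Hadamard powers of a rescaled
matrix are used similarly in \cite[Section~6.2]{JMP}.

The use of three indices in Proposition~\ref{Plimit} is a form of the
principal submatrix rank property; see \cite{HNS} and
\cite[Theorem~2.9]{BGKP-pmp}. The idea of interpolating one row at a
time is from \cite{BGKP-pmp,BGKP-isogenic}. The change of basis in
Section~\ref{Scompress} is standard, and is the one used by Archakov
and Hansen \cite[Theorem~1]{AH}. What is offered here is the
observation that the Gaussian limit survives for indefinite $3$-PMP
matrices, and that it proves the kernel theorem outright.

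\subsection{List of symbols}

\begin{itemize}
\item $A \circ B$ is the entrywise product, and
$f[A] = ( f(a_{ij}) )$. In particular, $\exp[A] = ( e^{a_{ij}} )$.

\item $\pi' \prec \pi$ means that each part of $\pi$ is contained in a
part of $\pi'$. Both are partitions of $\{1,\ldots,N\}$, and they may
be equal.

\item $J_\pi$ is the zero-one matrix defined above. Thus
$J_\pi \circ A$ is the block-diagonal truncation
$\bigoplus_{I \in \pi} A_{I \times I}$.

\item $\Id_N$ is the identity matrix of order $N$.
\end{itemize}

\section{Isogenic blocks as a Gaussian limit}\label{Sblocks}

We first describe the isogenic partition in the form that we need.

\begin{definition}
Let $A \in \C^{N \times N}$ be Hermitian. Write $i \sim j$ if rows $i$
and $j$ of $A$ are equal or, equivalently, if columns $i$ and $j$ are
equal. The partition into equivalence classes is denoted by $\pi(A)$.
\end{definition}

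A matrix is constant on all the blocks of a partition precisely when
indices in the same part have equal rows and equal columns. So
$\pi(A)$ is the coarsest partition with constant blocks, which is
called $\pi^{\{1\}}(A)$ in \cite{BGKP-isogenic}.

\begin{proposition}\label{Plimit}
Let $A \in \C^{N \times N}$ be $3$-PMP, and for real $t$ put
$\Delta_t := \diag( e^{-t a_{11}}, \ldots, e^{-t a_{NN}} )$. Then
\begin{equation}\label{Elimit}
\lim_{t \to \infty} \Delta_t \exp[2tA] \, \Delta_t = J_{\pi(A)}.
\end{equation}
\end{proposition}

\begin{proof}
The $(i,j)$ entry of the product is $e^{-t d_{ij}}$, where
\begin{equation}\label{Edist}
d_{ij} := a_{ii} + a_{jj} - 2 a_{ij}.
\end{equation}
If $i \sim j$, then $a_{ii} = a_{ij} = a_{jj}$ and this entry is $1$.

Otherwise, choose $k$ with $a_{ik} \neq a_{jk}$; it may equal $i$
or~$j$. The principal submatrix on $\{i,j,k\}$ has non-negative
principal minors, so it is positive semidefinite, and hence is a Gram
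matrix $( \bv_p^* \bv_q )$. The choice of $k$ forces
$\bv_i \neq \bv_j$. Therefore
$\re d_{ij} = \| \bv_i - \bv_j \|^2 > 0$ and $e^{-t d_{ij}} \to 0$.
\end{proof}

\section{Simultaneous kernels of entrywise transforms}\label{Skernel}

\begin{definition}\label{Dinterpolate}
A family $\cF$ of complex-valued functions \emph{interpolates} on a
finite set $Y$ if the restrictions of its members to $Y$ span the
space of all functions from $Y$ to $\C$.
\end{definition}

In the language of \cite{BGKP-isogenic}, this says that $\cF$ has full
determinantal rank over $Y$ and has at least $|Y|$ members; see
Remark~\ref{Rsize}. The next result is
\cite[Theorem~3.7]{BGKP-isogenic}, with item (5) added.

\begin{theorem}\label{Tkernel}
Let $A \in \C^{N \times N}$ be $3$-PMP, with set of entries $X$. Let
$\pi = \pi(A)$ and $\pi' \prec \pi$, and let $\cF$ be a family of
functions $X \to \C$ which interpolates on the set of entries of each
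row of $A$. Then these subspaces of $\C^N$ coincide:
\begin{enumerate}
\item $\bigcap_{f \in \cF} \ker f[A]$;
\item $\bigcap_{f : X \to \C} \ker f[A]$;
\item $\bigcap_{f : X \to \C} \ker ( J_{\pi'} \circ f[A] )$;
\item $\ker J_\pi$;
\item $\ker ( J_{\pi'} \circ \exp[2tA] )$, for any sufficiently
large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M_f := J_{\pi'} \circ f[A]$ and $f_t(z) := e^{2tz}$. We show
that, for large $t$,
\begin{equation}\label{Echain}
\ker J_\pi \ \subset \ \bigcap_{f \in \cF} \ker M_f
\ = \bigcap_{f : X \to \C} \ker M_f
\ \subset \ \ker M_{f_t} \ = \ \ker J_\pi.
\end{equation}
This identifies (3) and (5) with (4). It does the same for (1) and
(2), because $M_f = f[A]$ when $\pi'$ has only one part.

The first inclusion holds because a vector in $\ker J_\pi$ sums to
zero over each part of $\pi$, while the columns of $M_f$ indexed by
that part are equal.

For fixed $\bu$, the $i$th coordinate of $M_f \bu$ is a linear
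functional of the restriction of $f$ to the entries of row $i$. If it
vanishes for all $f \in \cF$, then it vanishes for all $f$. This gives
the first equality, and the second inclusion is trivial.

Finally, Proposition~\ref{Plimit} shows that
\[
\Delta_t M_{f_t} \Delta_t
= J_{\pi'} \circ ( \Delta_t \exp[2tA] \, \Delta_t )
\longrightarrow J_{\pi'} \circ J_\pi = J_\pi.
\]
A non-zero minor stays non-zero under small perturbations, so
$\rank M_{f_t} \geq \rank J_\pi$ for large $t$. The inclusion
$\ker J_\pi \subset \ker M_{f_t}$, already proved, is then an
equality.
\end{proof}

Neither hypothesis can be dropped, as we now check.

\begin{example}[from \cite{BGKP-pmp}]
Let $A$ be the $5 \times 5$ matrix with $a_{ij} = 1$ if
$|i-j| \leq 1$ and $a_{ij} = 0$ otherwise. Its principal minors of
orders one and two are non-negative. Its rows are distinct, so the
space (4) is zero. However, $(1,-1,0,1,-1)^T$ is annihilated by $A$
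and by the all-ones matrix, and every $f[A]$ is a linear combination
of these two. Hence the space (2) is not zero.
\end{example}

\begin{remark}\label{Rsize}
According to \cite[Definition~3.5]{BGKP-isogenic}, a complex-valued
family $\cF$ has \emph{full determinantal rank} over $Y$ if, whenever
$y_1, \ldots, y_k \in Y$ are distinct and $k \leq |\cF|$, some
$f_1, \ldots, f_k \in \cF$ satisfy $\det( f_i(y_j) ) \neq 0$.
Interpolation clearly implies this. If $|\cF| \geq |Y|$, then the
converse follows on taking $k = |Y|$.

The statement of \cite[Theorem~3.7]{BGKP-isogenic} does not mention
the size of $\cF$, but the proof, in
\cite[Proposition~3.8]{BGKP-isogenic}, selects $k$ members of $\cF$
for a row with $k$ distinct entries. The statement can fail if $\cF$
is short by even one function. For $N \geq 2$, take
\[
A = ( ij )_{i,j=1}^N \qquad \text{and} \qquad
\cF = \{ 1, z, \ldots, z^{N-2} \}.
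\]
Then $A$ is positive semidefinite, $J_{\pi(A)} = \Id_N$, and $\cF$ has
full determinantal rank over each row, by Vandermonde's formula. Yet
the $N-1$ matrices $f[A]$ have rank one, so their common kernel is not
zero. Definition~\ref{Dinterpolate} makes the tacit size condition
explicit and adds nothing else.
\end{remark}

\begin{remark}
By \eqref{Echain}, the intersection in (3) may also be taken over
$\cF$ alone. The theorem therefore contains
\cite[Theorem~5.1]{BGKP-pmp}, on integer powers, and
\cite[Proposition~3.3]{BGKP-isogenic}, on real powers. In those cases,
interpolation is the invertibility of ordinary and generalized
Vandermonde matrices.
\end{remark}

\section{Compression and spectral permanence}\label{Scompress}

Compression was not needed above, but its properties also have a
direct derivation. Let $\pi = \{ I_1, \ldots, I_m \}$ be any partition
of $\{1,\ldots,N\}$, and let $\cS$ be the space of all complex
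matrices which are constant on each block $I_i \times I_j$. Let $W$ be
the $N \times m$ matrix whose columns are the indicator vectors of the
parts, and put
\[
D := W^* W = \diag( |I_1|, \ldots, |I_m| ), \qquad U := W D^{-1/2}.
\]
The inflation and compression maps of \cite{BGKP-isogenic} are
\begin{align*}
\up(B) & = W B W^*, & \down(A) & = D^{-1} W^* A W D^{-1}, \\
\ccup(B) & = U B U^*, & \ccdown(A) & = U^* A U.
\end{align*}

\begin{theorem}[{\cite[Theorems~4.2 and~5.2]{BGKP-isogenic}}]%
\label{Tcompress}
Both $\up$ and $\ccup$ are isomorphisms of unital $*$-algebras from
$\C^{m \times m}$ onto $\cS$, the first for the entrywise product and
the second for the matrix product. Their inverses are the restrictions
of $\down$ and $\ccdown$ to $\cS$. These isomorphisms and their
inverses preserve rank and positive semidefiniteness.
\end{theorem}

\begin{proof}
The map $\up$ fills the block $I_i \times I_j$ with $b_{ij}$. It is
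therefore a linear bijection onto $\cS$ which respects entrywise
products and adjoints, and it is undone by $\down$, which averages
over blocks.

The map $\ccup(B) = \up( D^{-1/2} B D^{-1/2} )$ is thus also a
bijection onto $\cS$. Since $U^* U = \Id_m$, its inverse is $\ccdown$,
and $U$ consists of the first $m$ columns of a unitary matrix $Q$.
Hence
\begin{equation}\label{Enormal}
\ccup(B) = Q \begin{pmatrix} B & 0 \\ 0 & 0 \end{pmatrix} Q^*.
\end{equation}
This shows that $\ccup$ respects products and adjoints, sends $\Id_m$
to the unit $U U^*$ of $\cS$, and preserves rank and positivity in
both directions. The last two properties pass to $\up$, which differs
from $\ccup$ by an invertible congruence.
\end{proof}

\begin{remark}
Let $A \in \cS$ and $B = \ccdown(A)$. By \eqref{Enormal}, the
eigenvalues and singular values of $A$ are those of $B$ together with
$N-m$ zeros, and the Moore--Penrose inverses satisfy
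$A^\dagger = \ccup( B^\dagger )$. If $z$ is not an eigenvalue of $B$,
then $\ccup( ( z \Id_m - B )^{-1} )$ is the inverse of $z U U^* - A$
in $\cS$. Cauchy's formula then carries the holomorphic functional
calculus from $\C^{m \times m}$ to $\cS$.
\end{remark}

\section{Ramifications}\label{Srams}

\subsection{An explicit threshold}

The convergence in \eqref{Elimit} is exponential, so the large
parameter in Theorem~\ref{Tkernel}(5) is easily quantified.

\begin{proposition}\label{Pthreshold}
Let $A$ be $3$-PMP, suppose $\pi = \pi(A)$ has $m \geq 2$ parts, and
let $\pi' \prec \pi$. With $d_{ij}$ as in \eqref{Edist}, put
$\delta := \min_{i \not\sim j} \re d_{ij} > 0$. If
$t > \delta^{-1} \log(m-1)$, then $J_{\pi'} \circ \exp[2tA]$ is
positive semidefinite and has kernel $\ker J_\pi$.
\end{proposition}

\begin{proof}
Call this matrix $M$. Then $\Delta_t M \Delta_t = \up(C)$, where
$C \in \C^{m \times m}$ is Hermitian, with unit diagonal and with
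off-diagonal entries of modulus at most $e^{-t\delta} < 1/(m-1)$.
Being strictly diagonally dominant, $C$ is positive definite. By
Theorem~\ref{Tcompress}, the matrix $M$ is positive semidefinite of
rank $m$. Its kernel contains $\ker J_\pi$, which has dimension $N-m$.
\end{proof}

Some lower bound on $t$ is unavoidable, as the following signed
variant of a matrix from \cite[Remark~2.2]{BGKP-pmp} shows.

\begin{example}\label{Egolden}
Let $\bs = (1,1,-1,-1)^T$ and $A = 3 \Id_4 - \bs \bs^T$. A principal
submatrix of order $k$ has least eigenvalue $3-k$, so $A$ is $3$-PMP
and indefinite. Its rows are distinct. With $x = e^{2t}$,
\[
\exp[2tA] \, \bs = ( x^2 + x^{-1} - 2x ) \, \bs
= x^{-1} (x-1) ( x^2 - x - 1 ) \, \bs.
\]
Thus $\exp[2tA]$ is singular when $x = (1+\sqrt{5})/2$, although
$\ker J_{\pi(A)}$ is zero.
\end{example}

\subsection{Beyond principal minors}

The $3$-PMP property served only to give the inequality
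\[
a_{ii} + a_{jj} > 2 \re a_{ij}
\qquad \text{whenever rows $i$ and $j$ of $A$ differ}.
\]
Hence Theorem~\ref{Tkernel} and Propositions~\ref{Plimit}
and~\ref{Pthreshold} remain valid, with the same proofs, when
``$3$-PMP'' is replaced by ``Hermitian and satisfying this
inequality''. An example is $A = ( -\rho(i,j) )$ for a pseudometric
$\rho$ on $\{1,\ldots,N\}$, since points at distance zero have equal
rows. Unless $\rho$ vanishes identically, such a matrix has a negative
principal minor of order two.

\begin{thebibliography}{99}

\bibitem{AH}
I.~Archakov and P.~R.~Hansen,
\emph{A canonical representation of block matrices with applications
to covariance and correlation matrices}, arXiv:2012.02698.

\bibitem{BGKP-fixeddim}
A.~Belton, D.~Guillot, A.~Khare and M.~Putinar,
\emph{Matrix positivity preservers in fixed dimension.~I},
Adv. Math. \textbf{298} (2016), 325--368.

\bibitem{BGKP-pmp}
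A.~Belton, D.~Guillot, A.~Khare and M.~Putinar,
\emph{Simultaneous kernels of matrix Hadamard powers},
Linear Algebra Appl. \textbf{576} (2019), 142--157.

\bibitem{BGKP-isogenic}
A.~Belton, D.~Guillot, A.~Khare and M.~Putinar,
\emph{Matrix compression along isogenic blocks},
Acta Sci. Math. (Szeged) \textbf{88} (2022), 417--448.
Numbering follows arXiv:2010.14429, version dated 17 March 2022.

\bibitem{BGKP-II}
A.~Belton, D.~Guillot, A.~Khare and M.~Putinar,
\emph{Matrix positivity preservers in fixed dimension.~II: positive
definiteness and strict monotonicity of Schur function ratios},
arXiv:2310.18020.

\bibitem{Burges}
C.~J.~C.~Burges,
\emph{A tutorial on support vector machines for pattern recognition},
Data Min. Knowl. Discov. \textbf{2} (1998), 121--167.

\bibitem{HNS}
D.~Hershkowitz, M.~Neumann and H.~Schneider,
\emph{Hermitian positive semidefinite matrices whose entries are $0$
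or $1$ in modulus},
Linear Multilinear Algebra \textbf{46} (1999), 259--264.

\bibitem{JMP}
N.~Johnston, S.~Moein and S.~Plosker,
\emph{The factor width rank of a matrix}, arXiv:2405.11556.

\bibitem{Reams}
R.~Reams,
\emph{Hadamard inverses, square roots and products of almost
semidefinite matrices},
Linear Algebra Appl. \textbf{288} (1999), 35--43.

\bibitem{Schoenberg}
I.~J.~Schoenberg,
\emph{Metric spaces and positive definite functions},
Trans. Amer. Math. Soc. \textbf{44} (1938), 522--536.

\end{thebibliography}

\end{document}
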